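# Large-Margin Learning for Horospherical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Horospheres are a common substitute for hyperplanes when data are embedded in hyperbolic space. They have been adopted for classification partly in the belief that gradient descent trains them to global optimality. We determine the complexity of this training problem. Given $n$ points in any dimension and at any radius, a horosphere whose margin is within $\eta$ of the maximum can be found in randomized time $n^{O(1/\eta^2)}$, up to a polynomial in the input size. The exponent is optimal. On data of constant radius that are separable with margin $\gamma$, finding *any* separating horosphere is NP-hard when $\gamma$ is part of the input, and under Gap-ETH it cannot be done in time $f(\gamma)n^{o(1/\gamma^2)}$. In the same sense, proper PAC learning with margin $\gamma$ and error $\epsilon$ takes time $(1/\epsilon)^{\Theta(1/\gamma^2)}$. Finally, one cone program suffices when the classes have disjoint convex hulls, or when the dimension exceeds a constant times $\eta^{-2}\log n$. This threshold is sharp up to the constant.

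## 1 Introduction

Taxonomies, social networks and cell lineages are organized as hierarchies, and such data are now routinely embedded in hyperbolic space (Nickel & Kiela, 2017). To classify the embedded points, one needs a counterpart of the Euclidean hyperplane. One choice is the geodesic hyperplane. Another is the *horosphere*, a limit of spheres whose center recedes to infinity. Like parallel Euclidean hyperplanes, horospheres with a common center stay at constant distance from one another. They can also cut out subtrees that geodesic hyperplanes fail to isolate. They have been used for dimension reduction (Chami et al., 2021), support vector machines (Fan et al., 2023) and random forests (Doorenbos et al., 2023).

This paper studies the basic algorithmic question about these classifiers: *how long does it take to find a horosphere with large margin?* A horosphere is specified by a unit vector $\omega$, its center at infinity, and by an offset. Classifying an example correctly is a linear constraint on these parameters, so all of the difficulty lies in the requirement $\|\omega\|=1$. For Euclidean halfspaces this requirement disappears after rescaling. For horospheres it does not.

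### 1.1 Overview of Our Results

**An Approximation Scheme.** We show how to approximate an unknown horosphere on a given point set by a short list of horospheres (Theorem 1). The list does not depend on the labels.

- The maximum margin can be approximated within additive error $\eta$ in time $n^{O(1/\eta^2)}\mathrm{poly}(L)$, where $L$ is the input length. The exponent depends on neither the dimension nor the radius of the data. A similar bound holds for the soft-margin objective.
- Horospheres with margin $\gamma$ are properly and agnostically learnable in time $(1/\epsilon)^{O(1/\gamma^2)}$, up to polynomial factors.

**Computational Complexity.** We then ask when one can do better.

- **Tractable cases.** A convex relaxation is exact if the two classes have disjoint convex hulls. It loses at most $\eta$ if the dimension is at least $32\eta^{-2}\ln(20n)$ (Theorem 2).
- **Matching hardness.** Separability by a horosphere is NP-hard to decide. Under Gap-ETH, the exponents above are optimal up to constant factors, even for separable data in a ball of radius $2$ (Theorem 3). The hard instances have dimension $\Theta(\gamma^{-2}\log n)$.

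### 1.2 Related Work and Comparison

The closest work is by Fan et al. (2023), who introduced the horospherical SVM and state that Riemannian gradient descent finds its global optimum. Their argument takes place on the set of centers $\omega$ with $y_i\,\omega\cdot z_i>0$ for all examples $(z_i,y_i)$ in the Poincaré ball, which they take to be nonempty for separable data. That set is nonempty only if a geodesic hyperplane through the origin also separates the data, and Section 2.2 shows that this can fail. Theorem 2 gives a polynomial-time algorithm whenever any geodesic hyperplane separates the data. Theorem 3 rules one out in general, unless P = NP. We know of no earlier hardness result or approximation scheme for this problem. Work on geodesic hyperplanes (Cho et al., 2019; Weber et al., 2020; Yang et al., 2024) concerns a different hypothesis class.

A horospherical classifier is a linear rule with a unit normal and a threshold that varies from point to point. Sundaram et al. (2021) studied such rules as *strategic linear classifiers*. They solved a special case by relaxing the unit sphere to the unit ball and repairing the solution, and they proved NP-hardness through norm maximization over a polytope. Theorem 2 uses that relaxation with different repairs, and Theorem 3 also passes through norm maximization. Their reduction starts from Partition, chooses the thresholds freely, and gives no margin guarantee. Our use of one block of coordinates per clique vertex resembles the reduction of Knauer et al. (2015) for norm maximization parameterized by dimension.

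For Euclidean halfspaces, running times exponential in $1/\gamma^2$ arise in proper *agnostic* learning (Ben-David & Simon, 2000; Diakonikolas et al., 2019). For horospheres they are already necessary without noise. The Gaussian shift in Lemma 2 comes from the standard proof of the dual Sudakov inequality (Ledoux & Talagrand, 1991, Section 3.3).

## 2 Model

**Basic Setup.** Write vectors of $\mathbb R^{d+1}$ as $x=(x_0,\bar x)$, and let $[w,x]=w_0x_0-\bar w\cdot\bar x$. Hyperbolic space is $\mathbb H^d=\{x:[x,x]=1,\ x_0>0\}$, with $\cosh\mathrm{dist}(x,x')=[x,x']$ and origin $e_0=(1,0,\dots,0)$. Define the cones

$$\mathcal L=\{w:w_0=\|\bar w\|>0\},\qquad \mathcal K=\{w:w_0\ge\|\bar w\|\}.$$

Since $x_0-\|\bar x\|=1/(x_0+\|\bar x\|)$, we have

$$\frac{w_0}{2x_0}\le[w,x]\le 2w_0x_0\qquad\text{for } w\in\mathcal K,\ x\in\mathbb H^d.\tag{1}$$

Each $w\in\mathcal L$ defines the horosphere $\{x:[w,x]=1\}$. The signed distance to it is the *Busemann function* $B_w(x)=\ln[w,x]$, which is $1$-Lipschitz. The classifier $h_w$ outputs $+1$ if $B_w(x)\le0$ and $-1$ otherwise. Rescaling $w$ adds a constant to $B_w$. If $w=(1,\omega)$ and $x$ has Poincaré coordinates $z$, then $[w,x]=\|\omega-z\|^2/(1-\|z\|^2)$, so these are the classifiers of Fan et al. (2023).

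**Changing the Origin.** Given $o\in\mathbb H^d$, let $e=o+e_0$. The linear map $x\mapsto 2[x,e]e/[e,e]-x$ preserves $[\cdot,\cdot]$, $\mathbb H^d$ and $\mathcal L$, and exchanges $o$ with $e_0$. We call the resulting coordinates *centered at $o$*. In them, $x\in\mathbb H^d$ becomes $[o,x](1,u)$ with $\|u\|<1$, and $w\in\mathcal L$ becomes $[w,o](1,\omega)$ with $\|\omega\|=1$. Hence

$$[w,x]=[w,o]\,[o,x]\,(1-\omega\cdot u).\tag{2}$$

### 2.1 The Horospherical Classification Problem

The input is a sample $S=\{(x_i,y_i)\}_{i=1}^n$ in $\mathbb H^d\times\{\pm1\}$ containing both labels. Its coordinates are rational with total bit length $L$, so $x_{i,0}\le2^L$. The *margin* of $w$ is $\min_i(-y_iB_w(x_i))$. We write $\gamma^*(S)$ for its maximum over $\mathcal L$, which may be negative. The best positive multiple of a given $w$ has margin

$$\frac12\ln\frac{\min_{y_i=-1}[w,x_i]}{\max_{y_i=+1}[w,x_i]}.\tag{3}$$

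The *soft-margin* objective, with penalty $C>0$ and variables $\mu\ge0$, $b\in\mathbb R$, $w\in\mathcal L$, is

$$J(\mu,b,w)=\frac{\mu^2}2+C\sum_{i=1}^n\big(1+y_i(\mu B_w(x_i)+b)\big)_+ .$$

For a distribution $\mathcal D$ of examples, let $\mathrm{err}(w)=\Pr[h_w(x)\ne y]$ and $\mathrm{opt}_\gamma=\inf_{w\in\mathcal L}\Pr[-yB_w(x)<\gamma]$. A *proper $\gamma$-margin learner* receives independent examples and, with probability at least $0.8$, returns $w\in\mathcal L$ with $\mathrm{err}(w)\le\mathrm{opt}_\gamma+\epsilon$.

For readability, we describe algorithms using real arithmetic and exact random draws. By (1), moving the unit vector $\omega$ by $\tau$ changes each $B_w(x_i)$ by at most $2^{O(L)}\tau$, so polynomially many bits of precision suffice.

### 2.2 Notable Special Cases

**Points equidistant from the origin.** If all examples share the same $x_0$, then $h_w$ is an ordinary halfspace in $\bar x$.

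**Classes with disjoint convex hulls.** Geodesics are straight in the coordinates $\bar x/x_0$. The classes therefore have disjoint geodesic convex hulls exactly when a geodesic hyperplane strictly separates them, that is, when some $v\in\mathbb R^{d+1}$ has $y_i[v,x_i]\le-1$ for all $i$.

**A class inside the hull of the other.** In $\mathbb H^2$, take one positive point $e_0$ and three negative points $(2,\sqrt3\cos\theta,\sqrt3\sin\theta)$, with $\theta=0^\circ,60^\circ,180^\circ$. No geodesic separates them. The margin (3) equals $\frac12\ln(2-\sqrt3\cos\phi)$, where $\phi$ is the angle from $\omega$ to the nearest negative point. Its maximum is $\frac12\ln2$, attained at $270^\circ$. It also has a strict local maximum of $-\frac12\ln2$ at $30^\circ$. Thus local ascent can stall at a horosphere that misclassifies separable data.

## 3 An Approximation Scheme for Horospheres

Our algorithm approximates the whole Busemann function of an unknown horosphere.

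**Definition 1.** A vector $w'\in\mathcal L$ is an *$(\eta,\epsilon)$-approximation* of $w\in\mathcal L$ on $x_1,\dots,x_n$ if, for some $\lambda>0$, we have $|B_{\lambda w'}(x_i)-B_w(x_i)|\le\eta$ for all but at most $\epsilon n$ indices $i$.

**Theorem 1.** *Given $x_1,\dots,x_n\in\mathbb H^d$, $\eta\in(0,1]$ and $\epsilon\in(0,1/2]$, a randomized algorithm running in time $(1/\epsilon)^{O(1/\eta^2)}\mathrm{poly}(L)$ outputs a list of vectors in $\mathcal L$. For each fixed $w\in\mathcal L$, the list contains an $(\eta,\epsilon)$-approximation of $w$ with probability at least $0.9$.*

*Proof Sketch.* By (2), we must approximate the numbers $1-\omega\cdot u_i$ multiplicatively, and they can be exponentially small. We first find $O(nL)$ origins, one of which makes all these numbers at least $1/7$. Additive approximation then suffices.

The approximating vector must also have length one. A suitably scaled Gaussian vector nearly agrees with $\omega$ on most $u_i$, and lies *outside* the unit ball, with probability $\epsilon^{O(1/\eta^2)}$. A convex program then supplies a second approximation *inside* the ball. The segment between the two crosses the sphere, and the crossing point is again an approximation. Appendix A.1 gives the full proof. ∎

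The remaining results are also proved in full in the appendices.

### 3.1 Maximizing the Margin

Taking $\epsilon=1/(2n)$ leaves no exceptional points, which gives the following.

**Corollary 1.** *With probability at least $0.9$, one can compute:*

1. *a horosphere with margin at least $\gamma^*(S)-\eta$, in time $n^{O(1/\eta^2)}\mathrm{poly}(L)$, for any $\eta\in(0,1]$;*
2. *a solution with $J\le(1+\zeta)J(\mu,b,w)$, in time $n^{O(M^2/\zeta^2)}\mathrm{poly}(L)$, for any $\zeta\in(0,1]$, $M\ge1$, and any fixed unknown $(\mu,b,w)$ with $\mu\le M$.*

### 3.2 Proper Agnostic Learning

A learner may ignore an $\epsilon$ fraction of its sample, so $1/\epsilon$ takes the place of $n$.

**Corollary 2.** *For $\gamma\in(0,1]$ and $\epsilon\in(0,1/2]$, there is a proper $\gamma$-margin learner that uses $O(d/\epsilon^2)$ examples and time $(1/\epsilon)^{O(1/\gamma^2)}\mathrm{poly}(d,\ell)$, where $\ell$ bounds the bit length of an example.*

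## 4 The Complexity of Horospherical Classification

### 4.1 Two Tractable Situations

By (3), $e^{2\gamma^*(S)}$ is the value of the following program with $\mathcal L$ in place of $\mathcal K$:

$$\max\ \rho\quad\text{subject to}\quad [w,x_i]\le1\ \ (y_i=+1),\qquad [w,x_i]\ge\rho\ \ (y_i=-1),\qquad w\in\mathcal K.\tag{4}$$

As written, (4) is a second-order cone program. A solution in the interior of $\mathcal K$ describes a hyperbolic ball, which we must convert into a horosphere.

**Theorem 2.** *Let $\eta\in(0,1]$. A horosphere with margin at least $\gamma^*(S)-\eta$ can be found in time $\mathrm{poly}(L,\log(1/\eta))$ in each of these cases:*

1. *The classes have disjoint convex hulls. Here (4) is exact and the algorithm is deterministic.*
2. *$d\ge32\eta^{-2}\ln(20n)$. Here the algorithm succeeds with probability at least $0.9$.*

*Proof Sketch.* In the first case, a separating hyperplane gives a direction that preserves every linear constraint of (4) and eventually leaves $\mathcal K$. In the second, we send the center of the ball to infinity in a random direction, which is nearly orthogonal to all the data. See Appendix B. ∎

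### 4.2 Matching Lower Bounds

The Exponential Time Hypothesis (ETH) says that 3-SAT with $m$ variables requires time $2^{\Omega(m)}$. Gap-ETH says that, for some constant $c>0$, the same holds for distinguishing satisfiable formulas with $O(m)$ clauses from those in which every assignment falsifies a $c$ fraction of the clauses. For lower bounds against randomized algorithms, each hypothesis below is taken in its randomized form.

**Theorem 3.** *It is NP-hard to decide whether a sample is separable by a horosphere. Moreover, consider the task of finding any separating horosphere, given $\gamma$ and a sample with $\gamma^*(S)\ge\gamma$. For any computable $f$, this task cannot be solved in time*

1. *$f(\gamma)L^{O(1)}$, unless $\mathrm{FPT}=\mathrm W[1]$;*
2. *$f(\gamma)L^{(1/\gamma)^{2-c}}$ for a constant $c>0$, under ETH;*
3. *$f(\gamma)L^{o(1/\gamma^2)}$, under Gap-ETH.*

*All of this holds for samples within distance $2$ of the origin, with $L=n^{O(1)}$ and $d=\Theta(\gamma^{-2}\log n)$.*

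*Proof Sketch.* We reduce from approximating $k$-Clique. The center $\omega$ has $k$ blocks, each confined by negative examples to a neighborhood of the convex hull of a scaled code for the vertices. Since $\|\omega\|=1$, at least half of the blocks must lie near codewords. Further negative examples force the decoded vertices to be adjacent. A block has length about $1/\sqrt k$ and tolerates constant relative error, so the margin is $\Omega(1/\sqrt k)$. See Appendix C. ∎

**Corollary 3.** *When $C$ is part of the input, it is NP-hard to approximate the infimum of $J$ within any factor polynomial in $n$. Under randomized Gap-ETH, no proper $\gamma$-margin learner runs in time $f(\gamma)(1/\epsilon)^{o(1/\gamma^2)}\mathrm{poly}(d,\ell)$, even when $\mathrm{opt}_\gamma=0$.*

**Remark.** Taking $\eta=\gamma/2$, our results combine under Gap-ETH as follows.

1. The optimal exponent of $n$ for approximating the margin is $\Theta(1/\eta^2)$.
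2. The dimension threshold in Theorem 2 is optimal up to a constant factor.
3. The optimal exponent of $1/\epsilon$ for proper learning is $\Theta(1/\gamma^2)$, with or without noise. Without noise, this cost is due entirely to properness, because allowing every $w\in\mathbb R^{d+1}$ turns consistency into a linear program.

## 5 Summary

We gave an approximation scheme for large-margin horospherical classification and showed that its exponent is optimal under Gap-ETH. We also showed that convex programming solves the problem when the classes have disjoint hulls or the dimension is large. Hardness therefore requires data that no geodesic hyperplane separates.

We have not optimized the constant in the exponent, which is large. Our lower bound for learning uses polynomially small $\epsilon$. It leaves open whether noiseless data with a very small margin can be properly learned to constant error in polynomial time.

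## A Omitted Proofs from Section 3

### A.1 Proof of Theorem 1

Let $\mathcal O$ consist of the points of $\mathbb H^d$ proportional to $x_1+2^mx_j$, for $j\in\{1,\dots,n\}$ and integers $|m|\le2L+2$.

**Lemma 1.** *For every $w\in\mathcal L$, some $o\in\mathcal O$ satisfies $[w,o][o,x_i]\le7[w,x_i]$ for all $i$.*

*Proof.* If $[w,z]=0$, then $|z_0|\le\|\bar z\|$ by Cauchy–Schwarz. Hence $|z|:=\sqrt{-[z,z]}$ is a seminorm on $\{z:[w,z]=0\}$.

Put $p_i=x_i/[w,x_i]$. Then $[w,p_i]=1$, $[p_i,p_i]>0$, and

$$2[p_i,p_j]=[p_i,p_i]+[p_j,p_j]+|p_i-p_j|^2.$$

Fix $j$ maximizing $A=[p_1,p_j]$. For every $i$, the triangle inequality gives

$$\begin{aligned}2[p_i,p_j]&\le\big([p_i,p_i]+2|p_i-p_1|^2\big)+\big([p_j,p_j]+2|p_j-p_1|^2\big)\\&\le4[p_1,p_i]+4[p_1,p_j]\le8A.\end{aligned}$$

By (1), the ratio $t=[w,x_1]/[w,x_j]$ lies between $2^{-2L-2}$ and $2^{2L+2}$. Let $m=\lceil\log_2t\rceil$ and $\theta=2^m/t\in[1,2)$. The vector $q=p_1+\theta p_j$ is proportional to $x_1+2^mx_j$, so $o=q/\sqrt{[q,q]}$ belongs to $\mathcal O$. We have

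$$[w,q]=1+\theta,\qquad[q,p_i]\le(1+4\theta)A,\qquad[q,q]\ge2\theta A.$$

Therefore

$$\frac{[w,o][o,x_i]}{[w,x_i]}=\frac{[w,q][q,p_i]}{[q,q]}\le\frac{(1+\theta)(1+4\theta)}{2\theta}\le\frac{27}4.\qquad∎$$

Set $\delta=\eta/56$ and $\sigma=\delta/\sqrt{2\ln(24/\epsilon)}$. For $u_1,\dots,u_n$ in the unit ball of $\mathbb R^d$, define

$$\Phi(z)=\frac1n\sum_{i=1}^n\big(|z\cdot u_i|-\delta\big)_+ .$$

This function is convex and $1$-Lipschitz.

**Lemma 2.** *Let $\|\omega\|=1$ and $g\sim N(0,\sigma^2I_d)$. With probability at least $p:=\frac16(\epsilon/24)^{2/\delta^2}$, both $\|g\|\ge1$ and $\Phi(g-\omega)\le\epsilon\delta/4$.*

*Proof.* Let $z\sim N(0,\sigma^2I_d)$. Each $z\cdot u_i$ is a centered Gaussian with variance at most $\sigma^2$. Comparing with $X\sim N(0,\sigma^2)$,

$$\mathbb E\,\Phi(z)\le\mathbb E\big[|X|\mathbf 1_{|X|>\delta}\big]\le\sigma e^{-\delta^2/(2\sigma^2)}\le\epsilon\delta/24.$$

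By Markov's inequality, $\Pr[\Phi(z)>\epsilon\delta/4]\le1/6$. Also $\Pr[0\le z\cdot\omega\le\sigma]>1/3$. So the set

$$Z=\{z:\ 0\le z\cdot\omega\le\sigma,\ \ \Phi(z)\le\epsilon\delta/4\}$$

has probability at least $1/6$.

For $z\in Z$, the Gaussian density at $\omega+z$ divided by the density at $z$ is

$$\exp\Big(-\frac{1+2z\cdot\omega}{2\sigma^2}\Big)\ge e^{-1/\sigma^2}=(\epsilon/24)^{2/\delta^2},$$

because $\sigma\le1/2$. Thus $\Pr[g\in\omega+Z]\ge p$. On this event $\|g\|\ge g\cdot\omega\ge1$ and $\Phi(g-\omega)\le\epsilon\delta/4$. ∎

**The algorithm.** For each $o\in\mathcal O$, pass to coordinates centered at $o$, in which $x_i=[o,x_i](1,u_i)$. Repeat the following $\lceil3/p\rceil$ times.

1. Draw $g\sim N(0,\sigma^2I_d)$. If $\|g\|<1$, abandon this trial.
2. Find $v$ in the unit ball that minimizes $\Phi(g-v)$ to within $\epsilon\delta/4$.
3. Find a unit vector $\omega'$ on the segment from $v$ to $g$. Add $w'=(1,\omega')$, mapped back to the original coordinates, to the list.

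Step 2 takes $O((\epsilon\delta)^{-2})$ iterations of projected subgradient descent. Since $|\mathcal O|=O(nL)$, the total time is $(1/\epsilon)^{O(1/\eta^2)}\mathrm{poly}(L)$.

**Correctness.** Fix $w$, take the origin $o$ given by Lemma 1, and write $w=[w,o](1,\omega)$ in coordinates centered there. By (2),

$$1-\omega\cdot u_i\ge1/7\quad\text{for all }i.$$

With probability at least $1-e^{-3}>0.9$, some trial for this origin satisfies the conclusion of Lemma 2. Consider that trial. Since $\omega$ is feasible in Step 2, we have $\Phi(g-v)\le\epsilon\delta/2$.

An index with $|z\cdot u_i|>2\delta$ contributes more than $\delta/n$ to $\Phi(z)$. Hence, outside a set of at most $\epsilon n/4+\epsilon n/2$ indices,

$$|(g-\omega)\cdot u_i|\le2\delta\qquad\text{and}\qquad|(g-v)\cdot u_i|\le2\delta.$$

As $\omega'$ lies between $v$ and $g$, these indices satisfy $|(\omega'-\omega)\cdot u_i|\le4\delta$. With $\lambda=[w,o]$, we get

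$$\left|\frac{[\lambda w',x_i]}{[w,x_i]}-1\right|=\frac{|(\omega'-\omega)\cdot u_i|}{1-\omega\cdot u_i}\le28\delta=\frac\eta2.$$

Finally, $|\ln(1+s)|\le2|s|$ for $|s|\le1/2$, so $|B_{\lambda w'}(x_i)-B_w(x_i)|\le\eta$. ∎

### A.2 Proof of Corollary 1

Apply Theorem 1 with $\epsilon=1/(2n)$. For a fixed $w$, with probability at least $0.9$, some positive multiple $\tilde w$ of a listed vector has $|B_{\tilde w}(x_i)-B_w(x_i)|\le\eta$ for every $i$.

For part 1, let $w$ have maximum margin. Then $\tilde w$ has margin at least $\gamma^*(S)-\eta$. Return the listed vector that maximizes (3), optimally scaled.

For part 2, take $\eta=\zeta/(4M)$ and $\kappa=1/(1-\eta\mu)$. Since $1+\kappa\eta\mu=\kappa$,

$$1+\kappa y_i(\mu B_{\tilde w}(x_i)+b)\le\kappa\big(1+y_i(\mu B_w(x_i)+b)\big).$$

Hence $J(\kappa\mu,\kappa b,\tilde w)\le\kappa^2J(\mu,b,w)$, and $\kappa^2\le(1-\zeta/4)^{-2}\le1+\zeta$. Rescaling $\tilde w$ can be absorbed into $b$. It therefore suffices to minimize $J$ over its first two arguments for each listed vector, which is a convex quadratic program. ∎

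### A.3 Proof of Corollary 2

Fix $w$ with $\Pr[-yB_w(x)<\gamma]\le\mathrm{opt}_\gamma+\epsilon/4$. Horospherical classifiers are affine halfspaces of $\mathbb R^{d+1}$, so their VC dimension is at most $d+2$. By uniform convergence and Hoeffding's inequality, $n=O(d/\epsilon^2)$ examples ensure both of the following with probability at least $0.9$:

- every horosphere has empirical error within $\epsilon/4$ of its true error;
- at most an $\mathrm{opt}_\gamma+\epsilon/2$ fraction of the sample has $-y_iB_w(x_i)<\gamma$.

Apply Theorem 1 with parameters $(\gamma/2,\epsilon/4)$. With probability at least $0.9$, a multiple of a listed vector has empirical error at most $\mathrm{opt}_\gamma+3\epsilon/4$. The multiples of one vector induce at most $n+1$ labelings of the sample, and sorting enumerates them. The best one found has true error at most $\mathrm{opt}_\gamma+\epsilon$. ∎

## B Proof of Theorem 2

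Add the constraint $\rho\ge0$ to (4). By (1), the feasible set lies in a ball of radius $2^{O(L)}$. It contains a ball of radius $2^{-O(L)}$ around $(w,\rho)=(2^{-L-1}e_0,\,2^{-L-2})$. In particular, its value $\bar\rho$ is at least $2^{-L-2}$. The ellipsoid method therefore finds a feasible $(w,\rho)$ with $\rho\ge e^{-\eta}\bar\rho$ in time $\mathrm{poly}(L,\log(1/\eta))$. Since (4) is a relaxation,

$$\tfrac12\ln\rho\ge\gamma^*(S)-\eta/2.$$

**Case 1.** Use linear programming to find $v$ with $y_i[v,x_i]\le-1$ for all $i$. For every $t\ge0$, the pair $(w+tv,\rho)$ satisfies the linear constraints of (4).

There is a positive example, so (1) implies $v\notin\mathcal K$. As $\mathcal K$ is a closed cone, there is a largest $t\ge0$ with $w+tv\in\mathcal K$, and it is found by solving a quadratic equation. This point lies on the boundary of $\mathcal K$. It is nonzero because $\rho>0$ and there is a negative example. Thus it lies in $\mathcal L$, and by (3) one of its multiples has margin at least $\frac12\ln\rho$. Applying the same argument to an optimal solution shows that (4) is exact.

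**Case 2.** If $w\in\mathcal L$, we are done. Otherwise $w=\lambda o$ for some $o\in\mathbb H^d$ and $\lambda>0$. In coordinates centered at $o$, take $w'=\lambda(1,\omega)$ with $\omega$ uniform on the unit sphere. By (2),

$$[w',x_i]=[w,x_i](1-\omega\cdot u_i).$$

For $\|u\|\le1$, the spherical cap bound gives $\Pr[|\omega\cdot u|>\tau]\le2e^{-d\tau^2/2}$ (Ball, 1997). So $|\omega\cdot u_i|\le\eta/4$ for all $i$, except with probability $2ne^{-d\eta^2/32}\le0.1$. In that event, the value of (3) at $w'$ is at least

$$\frac12\ln\rho-\frac12\ln\frac{1+\eta/4}{1-\eta/4}\ge\gamma^*(S)-\eta.\qquad∎$$

## C Proof of Theorem 3

We use the following known results.

**Fact 1.** *It is NP-hard to distinguish graphs with a $k$-clique from graphs with no clique of size at least $k/2$ (Arora & Safra, 1998). Moreover, given an $N$-vertex graph with a $k$-clique, a clique of size at least $k/2$ cannot be found in any of the following times, for any computable $f$:*

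1. *$f(k)N^{O(1)}$, unless $\mathrm{FPT}=\mathrm W[1]$ (Lin, 2021);*
2. *$f(k)N^{k^{1-c}}$ for a constant $c>0$, under ETH (Guruswami et al., 2025);*
3. *$f(k)N^{o(k)}$, under Gap-ETH (Chalermsook et al., 2017).*

Let $G$ be a graph on $N$ vertices. We may assume $200\le k\le N$. Put $\alpha=1/100$ and $m=\lceil8\ln N\rceil$.

**A code and a net.** Assign to each vertex $v$ a unit vector $c_v\in\{\pm1/\sqrt m\}^m$, so that $c_v\cdot c_{v'}\le1/2$ for $v\ne v'$. By Hoeffding's inequality, each chosen vector excludes at most an $e^{-m/8}\le1/N$ fraction of the candidates. A greedy search therefore succeeds in time $N^{O(1)}$.

Let $\Xi$ be obtained by normalizing the nonzero points of $(\alpha/\sqrt m)\mathbb Z^m$ of length at most $2$. A volume comparison gives $|\Xi|\le O(1/\alpha)^m=N^{O(1)}$, and these points can be enumerated coordinate by coordinate. Every unit vector is within $\alpha/2$ of the lattice. Hence every $z\in\mathbb R^m$ has some $\xi\in\Xi$ with $\xi\cdot z\ge(1-\alpha)\|z\|$.

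**A linear system.** For $z=(z_1,\dots,z_k)\in(\mathbb R^m)^k$, consider the constraints

$$\xi\cdot z_i\le\max_v\xi\cdot c_v\qquad\text{for all } i \text{ and all }\xi\in\Xi,\tag{5}$$

$$\tfrac12(c_v\cdot z_i+c_{v'}\cdot z_j)\le\tfrac34\qquad\text{for } i\ne j\text{ and } v,v'\text{ equal or nonadjacent}.\tag{6}$$

Each has the form $a\cdot z\le t$ with $\|a\|\le1$ and $|t|\le1$.

**Lemma 3.** *If $G$ has a $k$-clique, some $z$ with $\|z\|^2=k$ satisfies (5) and (6). Conversely, suppose $\|z\|^2\ge(1-\alpha)k$ and $z$ violates no constraint by more than $\alpha$. Then a clique of size at least $k/2$ can be computed from $z$ in polynomial time.*

*Proof.* Given a clique $v_1,\dots,v_k$, set $z_i=c_{v_i}$. Then (5) is immediate. In (6) we have $(v,v')\ne(v_i,v_j)$, so one of the two inner products is at most $1/2$.

For the converse, choose $\xi_i\in\Xi$ with $\xi_i\cdot z_i\ge(1-\alpha)\|z_i\|$, and let $v_i$ maximize $\xi_i\cdot c_v$. By (5),

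$$(1-\alpha)\|z_i\|\le\xi_i\cdot c_{v_i}+\alpha\le1+\alpha.\tag{7}$$

Hence $\|z_i\|^2\le1+5\alpha$. Call block $i$ *long* if $\|z_i\|^2\ge1-7\alpha$. At least $k/2$ blocks are long, since otherwise

$$\|z\|^2<\tfrac k2(1+5\alpha)+\tfrac k2(1-7\alpha)=(1-\alpha)k.$$

A long block has $\|z_i\|\ge1-4\alpha$, so (7) gives $\xi_i\cdot c_{v_i}\ge1-6\alpha$. With $\hat z_i=z_i/\|z_i\|$,

$$\|\hat z_i-c_{v_i}\|^2\le2\|\hat z_i-\xi_i\|^2+2\|\xi_i-c_{v_i}\|^2\le4\alpha+24\alpha.$$

Consequently $c_{v_i}\cdot z_i\ge(1-14\alpha)(1-4\alpha)\ge0.82$.

From each block, select a vertex $v$ with $c_v\cdot z_i\ge0.8$, if there is one. Every long block contributes a vertex. Since $0.8>3/4+\alpha$, constraint (6) forces the selected vertices to be distinct and pairwise adjacent. ∎

**The sample.** Let $d=km+1$ and $\gamma_0=1/(1000\sqrt k)$. The sample $S_0\subset\mathbb H^d\times\{\pm1\}$ has two positive points, $(2,\mathbf 0,\pm\sqrt3)$. For each constraint $a\cdot z\le t$, it has two negative points,

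$$\Big(s,\ a,\ \pm\sqrt{s^2-1-\|a\|^2}\Big),\qquad s=2+\frac t{\sqrt k}+5\gamma_0 .$$

Since $1.9\le s\le2.1$, these points are well defined and lie within distance $1.5$ of the origin.

**Lemma 4.** *If $G$ has a $k$-clique, then $\gamma^*(S_0)\ge\gamma_0$. From any horosphere with margin at least $-\gamma_0$ on $S_0$, one can compute a clique of size at least $k/2$ in polynomial time.*

*Proof.* Given a $k$-clique, take $z$ from Lemma 3 and let $w=(1,z/\sqrt k,0)\in\mathcal L$. Positive points have $[w,x]=2$, and negative points have $[w,x]\ge2+5\gamma_0$. By (3), $\gamma^*(S_0)\ge\frac12\ln(1+5\gamma_0/2)\ge\gamma_0$.

Now take a horosphere with margin at least $-\gamma_0$, and rescale its vector to $w=(1,z/\sqrt k,r)$. Then $\|z\|^2=k(1-r^2)$, and the ratio in (3) is at least $e^{-2\gamma_0}$. The largest value of $[w,x]$ on a positive point is $2+\sqrt3|r|$. For each constraint, one of its two negative points has $[w,x]\le s-a\cdot z/\sqrt k$. Therefore

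$$2+\frac{t-a\cdot z}{\sqrt k}+5\gamma_0\ \ge\ e^{-2\gamma_0}\big(2+\sqrt3|r|\big)\ \ge\ 2-4\gamma_0+|r|.$$

Since $9\gamma_0\sqrt k\le\alpha$, this gives

$$a\cdot z+\sqrt k\,|r|\le t+\alpha.\tag{8}$$

In particular, no constraint is violated by more than $\alpha$. Some constraint of type (5) has $a\cdot z\ge0$, and for it (8) gives $r^2\le(1+\alpha)^2/k\le\alpha$. Thus $\|z\|^2\ge(1-\alpha)k$, and Lemma 3 applies. ∎

**Conclusion.** Put $\gamma=\gamma_0/2=1/(2000\sqrt k)$. Obtain $S$ by moving each point of $S_0$ a distance at most $\gamma$ to a rational point. It suffices to round its Poincaré coordinates to $O(\log N)$ bits, since the map $z\mapsto(1+\|z\|^2,2z)/(1-\|z\|^2)$ into $\mathbb H^d$ is rational.

Busemann functions are $1$-Lipschitz, so every margin changes by at most $\gamma$. By Lemma 4:

- if $G$ has a $k$-clique, then $\gamma^*(S)\ge\gamma$;
- any horosphere that classifies $S$ correctly yields a clique of size at least $k/2$.

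The reduction takes time $N^{O(1)}$, with an exponent independent of $k$. We have $N\le n\le L\le N^{O(1)}$ and $d=km+1=\Theta(\gamma^{-2}\log n)$, and all points lie within distance $2$ of the origin. Since $1/\gamma^2=\Theta(k)$, each assertion of Theorem 3 follows from the corresponding assertion of Fact 1. ∎

Fan et al. (2023) restrict their search to horospheres that classify the origin as negative. The lower bounds survive this restriction. In coordinates centered at any negative example, every separating horosphere has this property, and the sample has radius at most $4$.

## D Proof of Corollary 3

Use the sample $S$ from Appendix C. If $G$ has a $k$-clique, a horosphere of margin $\gamma$, with $\mu=1/\gamma$ and $b=0$, gives $J=1/(2\gamma^2)$. If $G$ has no clique of size at least $k/2$, then $S$ is not separable. Every $(\mu,b,w)$ then has an index with $y_i(\mu B_w(x_i)+b)\ge0$, so $J\ge C$. Setting $C=F/\gamma^2$ makes the ratio between the two cases exceed any given polynomial factor $F$.

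For the second claim, run the learner on the uniform distribution over $S$ with $\epsilon=1/(2n)$. If $\gamma^*(S)\ge\gamma$, then $\mathrm{opt}_\gamma=0$, so with probability at least $0.8$ the output classifies all of $S$ correctly. The stated running time would then be $f'(\gamma)L^{o(1/\gamma^2)}$ for some computable $f'$, contradicting Theorem 3. ∎
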